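# Globally Convergent and Scalable Time Domain Decomposition for Monotone Mean Field Games with Bounded Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time domain decomposition replaces a forward-and-backward evolution system by short subsystems that are solved in parallel. We give a two-level non-overlapping algorithm for nonlinear systems that are monotone, Lipschitz and stable, and we prove that it converges linearly from every initial guess. Its coarse problem is linear and comes from the optimality system of heat control. The main application is the implicit upwind scheme for periodic mean field games with a monotone Lipschitz coupling, a positive initial density and a fixed terminal cost. No potential structure or smallness of the coupling is assumed. For positive viscosity, a convex Lipschitz $C^{1,1}$ Hamiltonian, a coupling bounded on bounded densities, subintervals of length at most one and small time steps, the rate is independent of the mesh, the horizon and the number of subdomains. The same holds for quadratic Hamiltonians if the solution satisfies uniform pointwise bounds, and under strong monotonicity the rate is then also independent of the viscosity. For local or convolution couplings, the discrete game is solved in nearly linear work and logarithmic parallel time, up to logarithmic factors in the accuracy.

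## 1. Introduction

Optimal control of evolution equations and mean field games [12] both lead to a forward equation coupled with a backward one. Neither equation can be marched on its own, so a one-shot solver faces all time levels together. When the horizon is long or the time step is small, one would like to give short pieces of the time interval to different processors.

Liu and Wang [14] did this for linear-quadratic control of the heat equation, passing the state forward and the adjoint state backward across each interface. They proved convergence for two subdomains without overlap, and observed numerically that a coarse correction makes the iteration count insensitive to the number of subdomains. They expected nonlinear problems to follow without difficulty.

The linear theory has since grown [7, 9]. Lu and Vanzan [16] proved weak scalability for subintervals of fixed length, and ParaOpt is provably scalable for linear diffusive problems [8]. For nonlinear problems, there are convergence results for semilinear hyperbolic control [11] and local results with large overlap [18]. The recursive scheme of [5] for McKean–Vlasov systems handles any horizon, at a cost exponential in the number of subintervals.

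Solvers for mean field games have developed separately. Best-response methods can converge linearly [13] and independently of the mesh [15], but each iteration marches through the whole time interval. Splitting methods [2, 19] converge globally and use constant-coefficient space-time solves, which makes them the closest relatives of our algorithm. To our knowledge, no time-parallel method for these games has been proved to converge globally at a linear rate that is uniform in the mesh and the horizon.

This paper provides such a method. It keeps the transmission conditions of [14], solves nonlinear subdomain problems, and adds one linear coarse solve per iteration.

- Theorem 5.2 gives a global linear rate for any monotone Lipschitz system. The rate depends only on a Lipschitz constant and a stability constant.
- Theorem 3.2 bounds both constants, uniformly in the mesh and the horizon, for the three classes of games in Section 2. The first class has positive viscosity and a Lipschitz Hamiltonian, and needs no assumption on the solution. The other two assume pointwise bounds on the solution, and one of them allows zero viscosity.
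- Theorem 5.3 deduces nearly linear work and logarithmic parallel time for couplings that can be evaluated quickly.

The algorithm takes two parameters, a bound $\Lambda$ on the solution and a weight $\beta$. Any sufficiently large $\Lambda$, and then any sufficiently large $\beta$, will do.

Several ingredients are borrowed. The monotonicity identity is that of Lasry and Lions [12], and horizon-uniform estimates for continuous games appear in [4]. Discontinuous coarse spaces made of local solutions come from [6]. The outer iteration and its Lyapunov function are those of Malitsky and Tam [17]. The pointwise bounds adapt ideas from [3, 20].

Section 2 describes the games and the scheme. Section 3 derives a hybrid formulation. Section 4 shows that the one-level algorithms of [14] can be unstable for games, and Section 5 analyzes the two-level algorithm. Section 6 verifies the assumptions for games and for constrained control, and Section 7 concludes.

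## 2. Mean Field Games and their Discretization

On the unit torus in $\mathbb R^d$ and for $0<t<T$, consider
$$
-\partial_tu-\nu\Delta u+H(t,x,\nabla u)=f(t,m),\qquad
\partial_tm-\nu\Delta m-\operatorname{div}\big(m\,H_p(t,x,\nabla u)\big)=0,
$$
with $m(0)$ and $u(T)$ given.

Let $\tau=T/N$ and $h=1/M$, with $M\ge4$ even. Grid functions carry the inner product $(u,v)=h^d\sum_xu(x)\cdot v(x)$, with norm $|\cdot|_2$, and the maximum norm $|\cdot|_\infty$. For the $2d$ directions $e=\pm e_j$, set
$$(Du)_e(x)=\frac{u(x)-u(x+he)}{h}.$$
Then $D^*D=-2\Delta_h$, and $|u|_2\le|Du|_2$ whenever $u$ has mean zero.

The scheme of Achdou and Capuzzo-Dolcetta [1] is, for $1\le n\le N$,
$$
\begin{aligned}
\frac{u^{n-1}-u^n}{\tau}-\nu\Delta_hu^{n-1}+g_n(x,Du^{n-1})&=f_n(m^n),\\
\frac{m^n-m^{n-1}}{\tau}-\nu\Delta_hm^n+D^*\big(m^n\nabla g_n(x,Du^{n-1})\big)&=0 .
\end{aligned}\tag{2.1}
$$
Here $g_n(x,q)$ is the numerical Hamiltonian and $\nabla$ acts on $q\in\mathbb R^{2d}$. For example, $H=\frac12|p|^2$ gives $g=\frac12|q^+|^2$. We assume the following for some $L_0\ge1$.

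- **(M1)** Each $g_n(x,\cdot)$ is convex, nondecreasing in every variable, and has an $L_0$-Lipschitz gradient. Moreover $|g_n(x,0)|\le L_0$ and $|\nabla g_n(x,0)|\le L_0$.
- **(M2)** Each $f_n$ maps grid functions to grid functions, is $L_0$-Lipschitz in $|\cdot|_2$, and is monotone: $(f_n(m)-f_n(m'),m-m')\ge0$.
- **(M3)** The density $m^0$ has mean one, $1/L_0\le m^0\le L_0$, and $|Du^N|_\infty\le L_0$.

The coupling may be local or nonlocal, and it need not be a gradient. A solution of (2.1) exists by Brouwer's theorem, as in [1]. We will use pointwise bounds of the form
$$
1/\Lambda\le m^n\le\Lambda,\qquad |Du^n|_\infty\le\Lambda\qquad(0\le n\le N),\tag{2.2}
$$
and we treat three cases.

- **Case (a).** $\nu>0$, $|\nabla g_n|\le L_0$, and $|f_n(m)|_\infty\le L_0(1+|m|_\infty)$. Lemma 6.3 proves (2.2) in this case.
- **Case (b).** $\nu>0$, and a solution satisfies (2.2).
- **Case (c).** $\nu\ge0$, and a solution satisfies (2.2). For some $c_0>0$, each $f_n-c_0\,\mathrm{id}$ is monotone and each $g_n-\frac{c_0}2|q^+|^2$ is convex.

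A constant is called *uniform* if it depends only on $d$, $L_0$ and the following: $\nu$ in case (a); $\nu,\Lambda$ in case (b); $\Lambda,c_0$ in case (c). Uniform positive constants are written $C$ or $c$. They never depend on $h$, $\tau$, $T$ or the decomposition.

A coarse correction may produce negative densities, for which (2.1) is not monotone. We therefore change the nonlinearity outside the set
$$\mathcal C=[1/\Lambda,\Lambda]\times B_\Lambda,\qquad B_\Lambda=\{|q|\le\Lambda\}.$$
Fix a smooth function $a:\mathbb R\to[\frac1{4\Lambda},4\Lambda]$ with compactly supported derivative and $a(m)=m$ on $[\frac1{3\Lambda},3\Lambda]$. Fix a smooth compactly supported $\chi$ with $\chi=1$ on $B_{3\Lambda}$. Suppressing $n$ and $x$, put
$$
\mathcal H(m,q)=a(m)\chi(q)g(q)+\tfrac\sigma2\operatorname{dist}(q,B_\Lambda)^2-\tfrac\sigma2\operatorname{dist}\big(m,[1/\Lambda,\Lambda]\big)^2,
$$
$$
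P=(P_1,P_2)=(-\partial_m\mathcal H,\nabla_q\mathcal H).
$$
Here $\sigma=2C_0+2$, where $C_0$ is a uniform Lipschitz constant for the gradient of $a\chi g$. On $\mathcal C$ we have $P=(-g,m\nabla g)$.

Let $\Pi_0$ subtract the mean, and set $y=m-1$, $p=\Pi_0u$ and $A=-\nu\Delta_h$. Define
$$
\mathcal N^n(y,q)=\big(\Pi_0[f_n(1+y)+P_1(1+y,q)],\ P_2(1+y,q)\big).\tag{2.3}
$$
A solution of (2.1) that obeys (2.2) then solves
$$
\begin{aligned}
y^n-y^{n-1}+\tau\big(Ay^n+D^*\mathcal N_2^n(y^n,Dp^{n-1})\big)&=0,\\
p^{n-1}-p^n+\tau\big(Ap^{n-1}-\mathcal N_1^n(y^n,Dp^{n-1})\big)&=0,
\end{aligned}\tag{2.4}
$$
with $y^0$ and $p^N$ given. The mean of $u$ is recovered afterwards by summing the first equation of (2.1).

## 3. A Hybrid Formulation with Many Subdomains

We now study (2.4) in general. The unknowns $y^n,p^n$ lie in a finite-dimensional Hilbert space $Y$. The operator $A$ is symmetric positive semidefinite, and $D$ is an injective linear map from $Y$ to another such space.

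A *trajectory* on the steps $n'<n\le n''$ is a triple $(y,p,\varphi)$ satisfying
$$
y^n-y^{n-1}+\tau(Ay^n+D^*\varphi_2^n)=0,\qquad p^{n-1}-p^n+\tau(Ap^{n-1}-\varphi_1^n)=0 .\tag{3.1}
$$
It is determined by its *data* $(y^{n'},p^{n''})$ and its *load* $\varphi$. Its *output* is $w^n=(y^n,Dp^{n-1})$, and its *defect* is $r=\varphi-\mathcal N(w)$. A trajectory with zero defect solves (2.4).

We write $(\varphi,w)_\tau=\tau\sum_n(\varphi^n,w^n)$ and $\|w\|^2=(w,w)_\tau$. For games, $\|\cdot\|$ measures $m$ and $Du$ in the discrete space-time $L^2$ norm.

For two trajectories let $B^n=(y^n,\tilde p^n)+(\tilde y^n,p^n)$. Test (3.1) for each trajectory against the other. The terms containing $A$ cancel, and we obtain
$$
(\varphi,\tilde w)_\tau+(\tilde\varphi,w)_\tau=B^{n'}-B^{n''}.\tag{3.2}
$$
In particular,
$$
(\varphi,w)_\tau=0\quad\text{for every trajectory with zero data.}\tag{3.3}
$$

Choose $0=n_0<\dots<n_K=N$. Subdomain $i$ consists of the steps $n_{i-1}<n\le n_i$. Our assumptions are these.

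- **(A1)** Each $\mathcal N^n$ is monotone and $L$-Lipschitz.
- **(A2)** On each subdomain, two trajectories with the same data satisfy $\|w-\tilde w\|\le\Gamma\|r-\tilde r\|$.
- **(A3)** System (2.4) has a solution, with output $w_*$. Every trajectory on $0<n\le N$ with the prescribed data $(y^0,p^N)$ satisfies $\|w-w_*\|\le\Gamma\|r\|$.

The interface unknown is $z=(a_i,b_i)_{i=1}^{K-1}\in Y^{2(K-1)}$, with the product inner product $\langle\cdot,\cdot\rangle$. Set $a_0=y^0$ and $b_K=p^N$. As in [14], subdomain problem $i$ is (2.4) with
$$y^{n_{i-1}}=a_{i-1},\qquad p^{n_i}=b_i .$$

A collection of trajectories with these data is called a *broken trajectory*. At interface $i$, let $y_i^-$ be the final state of the left subdomain and $p_i^+$ the initial adjoint state of the right one. The *jump* of the broken trajectory is
$$J=(p_i^+-b_i,\ a_i-y_i^-)_{i=1}^{K-1}.$$
For the solutions of the subdomain problems, we denote the output by $w(z)$ and the jump by $F(z)$.

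For two broken trajectories with $y^0=p^N=0$, summing (3.2) over the subdomains gives
$$
\langle J,\tilde z\rangle+\langle\tilde J,z\rangle=(\varphi,\tilde w)_\tau+(\tilde\varphi,w)_\tau .\tag{3.4}
$$
Indeed, both sides equal $\sum_i\big[(p_i^+,\tilde a_i)+(\tilde p_i^+,a_i)-(y_i^-,\tilde b_i)-(\tilde y_i^-,b_i)\big]$.

**Theorem 3.1.** *Under (A1) and (A2), every subdomain problem has exactly one solution. These solutions join to a solution of (2.4) if and only if $F(z)=0$. The map $F$ is monotone.*

*Proof.* Fix the data on a subdomain. The map $\varphi\mapsto r$ is continuous, and
$$\|\varphi-\tilde\varphi\|\le\|r-\tilde r\|+L\|w-\tilde w\|\le(1+L\Gamma)\|r-\tilde r\|.$$
So it is injective and has closed range. By invariance of domain the range is also open, and hence the map is bijective. This proves the first claim.

The second claim is the definition of the jump. For the third, apply (3.4) with both trajectories equal to the difference of the solutions for $z$ and $z'$. This gives
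$$
\langle F(z)-F(z'),z-z'\rangle=\big(\mathcal N(w(z))-\mathcal N(w(z')),\,w(z)-w(z')\big)_\tau\ge0.\qquad\square
$$

The next theorem is proved in Section 6.

**Theorem 3.2.** *Assume (M1)–(M3) and one of the cases (a), (b), (c). In cases (a) and (b), assume also that every subdomain has length at most $1$ and that $\tau\le\tau_0$, for a suitable uniform constant $\tau_0\le1$. Then (2.3) satisfies (A1)–(A3) with uniform $L$ and $\Gamma$, and $w_*$ is the output of the solution of (2.1) that obeys (2.2).*

## 4. One-level Time Domain Decomposition Algorithms

The additive non-overlapping algorithm (ASN) of [14] replaces every $(a_i,b_i)$ by $(y_i^-,p_i^+)$. The multiplicative algorithm (MSN) does the same one subdomain at a time. Their convergence for heat control does not carry over to games.

**Proposition 4.1.** *There is a game in case (a) whose solution is a linearly unstable fixed point of ASN and of MSN with two subdomains, on all sufficiently fine meshes.*

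*Proof.* Take $\nu=1$, $T=2$, $N$ even, $n_1=N/2$, $m^0=1$ and $u^N=0$. Let
$$g(q)=\sum_e\int_0^{q_e}\min(s^+,1)\,ds.$$
Let $f_n=0$ for $n\le n_1$, and $f_n(m)=c_1(m-1)$ for $n>n_1$, where $c_1=60\pi^2$. The solution is $m=1$, $u=0$.

Since $D^*(Du)^+=-\Delta_hu$, the scheme is linear near this solution, up to terms whose Lipschitz constants vanish there. Let $\lambda$ be the smallest positive eigenvalue of $-\Delta_h$, and put $\theta=1+\tau\lambda$. In this mode the linearization is
$$
\theta y^n+\tau\lambda p^{n-1}=y^{n-1},\qquad \theta p^{n-1}=p^n+\tau c_1\mathbf 1_{n>n_1}y^n .
$$

The first subdomain returns $y_1^-=-\rho_1b_1$, with $\rho_1=\tau\lambda\sum_{j=1}^{n_1}\theta^{-2j}$. The second returns $p_1^+=\rho_2a_1$, where $\rho_2=R_{n_1}$ and
$$R_N=0,\qquad R_{n-1}=\frac{R_n+\tau c_1}{\theta^2+\tau\lambda(R_n+\tau c_1)}.$$
This recursion is a consistent one-step scheme, in reversed time, for $R'=c_1-2\lambda R-\lambda R^2$.

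As $h,\tau\to0$ we have $\lambda\to4\pi^2$, and therefore
$$
\rho_1\rho_2\to\frac{1-e^{-8\pi^2}}2\cdot\frac{15}{1+4\coth(16\pi^2)}>1.4 .
$$
The linearized MSN and ASN maps have the eigenvalues $-\rho_1\rho_2$ and $\pm i\sqrt{\rho_1\rho_2}$, respectively. $\square$

## 5. A Two-level Algorithm with Convergence Analysis

The coarse space comes from the *reference system*, which is (2.4) with $\mathcal N=\mathrm{id}$ and $y^0=p^N=0$. For games, each Fourier mode of this system is an implicit Euler discretization of a mode of the heat control system in [14]. By (3.3), the reference system satisfies (A2) with $\Gamma=1$.

Let $Ez$ be the output and $F_0z$ the jump of the reference subdomain solutions with interface data $z$. Define
$$
\langle Gz,\zeta\rangle=(Ez,E\zeta)_\tau,\qquad \|z\|_G=\|Ez\|,\qquad S=F_0-G .
$$
If $Ez=0$, then (3.1) and the injectivity of $D$ give $z=0$. So $G$ is positive definite. By (3.4), $F_0+F_0^*=2G$, so $S$ is skew-symmetric.

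For $\beta\ge1$ the coarse matrix is
$$L_c=S+\beta G=F_0+(\beta-1)G .$$
It is the Galerkin matrix, on the reference solutions, of the linear system with $\mathcal N=\beta\,\mathrm{id}$. It involves $K-1$ time levels and does not contain the nonlinearity.

Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_G$. Since $S$ is skew-symmetric,
$$
\|F_0^{-1}J\|_G\le\|J\|_*,\qquad \|L_c^{-1}J\|_G\le\beta^{-1}\|J\|_* .\tag{5.1}
$$

**Two-level algorithm.** Choose any $z^0$ and set $z^{-1}=z^0$. For $k=0,1,\dots$:

1. Solve the $K$ nonlinear subdomain problems with data $z^k$ in parallel, and form the jump $F(z^k)$.
2. Set $d^k=F(z^k)-F(z^{k-1})-S(z^k-z^{k-1})$.
3. Apply the coarse correction $z^{k+1}=z^k-L_c^{-1}\big(F(z^k)+d^k\big)$.

The analysis rests on the following lemma. It shows that, in the norm $\|\cdot\|_G$, the map $F-S$ is Lipschitz and the jump controls the error, with constants that do not involve the decomposition. Put
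$$\kappa=1+\Gamma(L+1).$$

**Lemma 5.1.** *Assume (A1)–(A3). For any $z,z'$ write $\delta z=z-z'$, $\delta w=w(z)-w(z')$ and $\delta F=F(z)-F(z')$. Then*
$$
(L+2)^{-1}\|\delta z\|_G\le\|\delta w\|\le\kappa\|\delta z\|_G,\tag{5.2}
$$
$$
\|\delta F-S\,\delta z\|_*\le(L+1)\kappa\,\|\delta z\|_G,\tag{5.3}
$$
$$
\|w(z)-w_*\|\le\kappa\,\|F_0^{-1}F(z)\|_G .\tag{5.4}
$$

*Proof.* Let $\delta\mathcal N=\mathcal N(w(z))-\mathcal N(w(z'))$ and $v=E\delta z-\delta w$.

Add the reference solution for $\delta z$ to the nonlinear solution for $z'$. The sum has data $z$, and its defect is
$$\mathcal N(w(z'))+E\delta z-\mathcal N(w(z')+E\delta z).$$
This defect has norm at most $(L+1)\|\delta z\|_G$. By (A2), $\|v\|\le(\kappa-1)\|\delta z\|_G$, which gives the upper bound in (5.2).

On each subdomain, $v$ is the output of a trajectory with zero data and load $E\delta z-\delta\mathcal N$. By (3.3), $\|v\|^2=(\delta\mathcal N-\delta w,v)_\tau$. Hence $\|v\|\le(L+1)\|\delta w\|$, which gives the lower bound.

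Next apply (3.4) to the difference of the nonlinear solutions and to the reference solution for an arbitrary $\zeta$:
$$\langle\delta F,\zeta\rangle+\langle F_0\zeta,\delta z\rangle=(\delta\mathcal N+\delta w,E\zeta)_\tau .$$
Since $\langle F_0\zeta,\delta z\rangle=(E\delta z,E\zeta)_\tau-\langle S\delta z,\zeta\rangle$, we obtain
$$\langle\delta F-S\delta z,\zeta\rangle=(\delta\mathcal N-v,E\zeta)_\tau.$$
The bounds $\|\delta\mathcal N\|\le L\kappa\|\delta z\|_G$ and $\|v\|\le\kappa\|\delta z\|_G$ now prove (5.3).

Finally let $\zeta=F_0^{-1}F(z)$, and subtract the reference solution for $\zeta$ from the nonlinear solution for $z$. The result has no jump, so it is a trajectory on the whole interval with the prescribed data. Its output is $w(z)-E\zeta$, and its defect has norm at most $(L+1)\|\zeta\|_G$. Assumption (A3) gives (5.4). $\square$

**Theorem 5.2.** *Assume (A1)–(A3) and let $\beta\ge4(L+1)\kappa$. For every initial guess, the two-level algorithm satisfies*
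$$
\|w(z^k)-w_*\|\le\beta\Big(1-\frac1{2\beta^4}\Big)^{k/2}\|w(z^0)-w_*\| .
$$
*In particular, under the hypotheses of Theorem 3.2, a uniform $\beta$ gives a rate independent of $h$, $\tau$, $T$ and $K$. In case (c) this rate is also independent of $\nu\ge0$.*

*Proof.* Let $z_*$ be the interface data of the solution, so that $F(z_*)=0$ and $w(z_*)=w_*$. Put $e^k=z^k-z_*$ and $s^k=z^k-z^{k-1}$. By (5.3), $\|d^k\|_*\le\frac\beta4\|s^k\|_G$. The function
$$
\Phi_k=\|e^k\|_G^2-\tfrac2\beta\langle d^k,e^k\rangle+\tfrac12\|s^k\|_G^2
$$
therefore satisfies
$$
\tfrac34\|e^k\|_G^2+\tfrac14\|s^k\|_G^2\le\Phi_k\le\tfrac54\|e^k\|_G^2+\tfrac34\|s^k\|_G^2.\tag{5.5}
$$

Step 3 and the definition of $d^{k+1}$ give
$$\beta Gs^{k+1}+F(z^{k+1})-d^{k+1}+d^k=0.$$
Test this with $\frac2\beta e^{k+1}$. Theorem 3.1 gives $\langle F(z^{k+1}),e^{k+1}\rangle\ge0$, so
$$
\|e^{k+1}\|_G^2-\tfrac2\beta\langle d^{k+1},e^{k+1}\rangle+\|s^{k+1}\|_G^2
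\le\|e^k\|_G^2-\tfrac2\beta\langle d^k,e^k\rangle+\tfrac12\|s^k\|_G\|s^{k+1}\|_G .
$$
With $\Sigma_k=\|s^k\|_G^2+\|s^{k+1}\|_G^2$, it follows that
$$\Phi_{k+1}\le\Phi_k-\tfrac14\Sigma_k .$$

It remains to bound $\Phi_k$ by $\Sigma_k$. Step 3 also gives
$$F_0^{-1}F(z^k)=-s^{k+1}-F_0^{-1}\big((\beta-1)Gs^{k+1}+d^k\big).$$
Combine this with (5.1), (5.2), (5.4) and $(L+2)\kappa\le\beta/2$ to get
$$\|e^k\|_G\le\tfrac{\beta^2}2\big(\|s^{k+1}\|_G+\tfrac14\|s^k\|_G\big).$$
Since $\beta\ge4$, (5.5) yields $\Phi_k\le(\frac{85}{256}\beta^4+\frac34)\Sigma_k\le\frac12\beta^4\Sigma_k$. Hence
$$
\Phi_{k+1}\le\Big(1-\frac1{2\beta^4}\Big)\Phi_k.\tag{5.6}
$$
The claim follows from $\Phi_0=\|e^0\|_G^2$, (5.5) and (5.2). $\square$

Because the rate does not deteriorate with $K$, every time step may be its own subdomain.

**Theorem 5.3.** *Assume the hypotheses of Theorem 3.2. Suppose that $g_n$ and $\nabla g_n$ cost $O(1)$ operations per point. Suppose that $f_n$ can be evaluated in $O(M^d\log M)$ operations and parallel time $O(\log M)$, as for local and convolution couplings. Let $\mathfrak n=NM^d$ and $0<\varepsilon\le\frac12$. Then, in exact arithmetic, an output with $T^{-1/2}\|w-w_*\|\le\varepsilon$ can be computed in*
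$$O\big(\mathfrak n\log\mathfrak n\,\log^2(1/\varepsilon)\big)\ \text{operations and parallel time}\ O\big(\log\mathfrak n\,\log^2(1/\varepsilon)\big).$$
*The implied constants are uniform.*

*Proof.* Take $K=N$ and $z^0=0$. In each Fourier mode, a one-step reference problem reads $(\theta I+X)w=(a,Db)$, with $\theta\ge1$ and $X$ skew-symmetric. So $|w|_2^2\le|a|_2^2+|Db|_2^2$, and (2.2) gives $\|z_*\|_G+\|w_*\|\le C\sqrt T$.

(I) *Coarse solves.* After a spatial FFT, $L_c$ and $S$ split into one block tridiagonal matrix per frequency, with explicit $2\times2$ blocks. The symmetric part of $L_c$ is positive definite, and principal submatrices and Schur complements inherit this property. Cyclic reduction therefore cannot break down. It takes $O(N)$ operations and parallel time $O(\log N)$ per frequency.

(II) *Subdomain solves.* Start from $w_{(0)}=0$. Let $w_{(l+1)}$ be the output of the trajectory with the given data and the load
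$$\mathcal N(w_{(l)})+\alpha(w_{(l+1)}-w_{(l)}).$$
This linear problem is solved by FFT.

In cases (a) and (b), take $\alpha=0$. The operator $\tau D(I+\tau A)^{-1}$ has norm at most $\sqrt{\tau/(2\nu)}$. So the iteration contracts by the factor $\frac12$ once $\tau_0\le\nu/(2L^2)$, which we may assume.

In case (c), inequality (6.3) below holds with a uniform $c$, and we take $\alpha=L^2/c$. By (3.3), the errors satisfy
$$\|\delta w_{(l+1)}\|\le\|\delta w_{(l)}-\alpha^{-1}\delta\mathcal N_{(l)}\|\le(1-c^2/L^2)^{1/2}\|\delta w_{(l)}\|.$$

In all cases, $j$ inner steps leave errors of at most $C\vartheta^j\|w(z)\|$ in the output and the load, with a uniform $\vartheta<1$. Testing against reference solutions in (3.4) shows that the error in the jump obeys the same bound in $\|\cdot\|_*$.

(III) *Accumulation of errors.* Inequality (5.6) holds for one exact step from any pair $(z^k,z^{k-1})$. By (5.1), (5.2) and (5.5), the computed $z^{k+1}$ differs from the result of that step by
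$$\eta\le C\vartheta^j\big(\sqrt T+\Phi_k^{1/2}\big)$$
in $\|\cdot\|_G$. This changes $e^{k+1}$, $s^{k+1}$ and $d^{k+1}$ by $O(\eta)$, so it increases $\Phi_{k+1}^{1/2}$ by at most $C\eta$. Thus
$$
\Phi_{k+1}^{1/2}\le\Big[\big(1-\tfrac1{2\beta^4}\big)^{1/2}+C\vartheta^j\Big]\Phi_k^{1/2}+C\vartheta^j\sqrt T .
$$
It suffices to take $O(\log(1/\varepsilon))$ outer steps, each with $O(\log(1/\varepsilon))$ inner steps. $\square$

## 6. Examples

### 6.1. Mean Field Games

We prove Theorem 3.2 with the help of three lemmas. The first concerns the modified Hamiltonian. For points $\omega=(m,q)$ and $\omega'=(m',q')$, let $\delta$ denote the value at $\omega$ minus the value at $\omega'$.

**Lemma 6.1.** *The map $P$ is monotone and $C$-Lipschitz, and*
$$|\delta P_2|^2\le C\big(\delta P\cdot\delta\omega+|\delta m|^2\big).\tag{6.1}$$
*If $\omega'\in\mathcal C$ and $b=\nabla g(q')$, then*
$$\big|\delta P-(-b\cdot\delta q,\ b\,\delta m)\big|^2\le C\,\delta P\cdot\delta\omega.\tag{6.2}$$
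*In case (c), $\delta P\cdot\delta\omega\ge c\,\delta(q^+)\cdot\delta q$ for all $\omega,\omega'$.*

*Proof.* The Lipschitz bound is clear. On $B_{3\Lambda}$, the function $\mathcal H(m,\cdot)$ is convex because $a>0$. For $|q|\ge2\Lambda$, the Hessian of $\frac12\operatorname{dist}(q,B_\Lambda)^2$ is at least $\frac12I$, so the Hessian of $\mathcal H(m,\cdot)$ is at least $(\sigma/2-C_0)I=I$ almost everywhere. Moreover $a''=0$ on $[1/\Lambda,\Lambda]$, and $\partial_m^2\mathcal H\le C_0-\sigma$ outside this interval. Hence $\mathcal H$ is concave in $m$ and convex in $q$. This remains true with $\sigma-1$ in place of $\sigma$.

Now $\delta P\cdot\delta\omega$ is the sum of the two nonnegative terms
$$
\mathcal H(m,q')-\mathcal H(m,q)-\nabla_q\mathcal H(m,q)\cdot(q'-q),\qquad
\mathcal H(m,q)+\partial_m\mathcal H(m,q)(m'-m)-\mathcal H(m',q),
$$
and of the two terms obtained by exchanging $\omega$ and $\omega'$. So $P$ is monotone. The first term is at least $c|P_2(m,q')-P_2(m,q)|^2$, by the standard inequality for convex functions with Lipschitz gradient. This gives (6.1).

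In case (c), the same Hessian bounds show that $\mathcal H-\frac c2|q^+|^2$ is concave-convex for $c=\min(1,c_0/(4\Lambda))$. This gives the last claim.

To prove (6.2), let $\Pi$ be the projection onto $\mathcal C$. The penalty terms contribute $\sigma(\omega-\Pi\omega)$ to $P$. Monotonicity for $\sigma-1$ gives
$$\delta P\cdot\delta\omega\ge(\omega-\Pi\omega)\cdot\delta\omega\ge|\omega-\Pi\omega|^2 .$$
If $\omega\notin[\frac1{3\Lambda},3\Lambda]\times B_{3\Lambda}$, then $|\omega-\Pi\omega|\ge c|\delta\omega|$, and (6.2) follows from the Lipschitz bound.

Otherwise let $\mathcal B(q,q')=g(q)-g(q')-\nabla g(q')\cdot(q-q')$. A direct computation gives
$$
\delta P\cdot\delta\omega=m'\mathcal B(q,q')+m\,\mathcal B(q',q)+\sigma(\omega-\Pi\omega)\cdot\delta\omega,
$$
$$
\delta P-(-b\cdot\delta q,\,b\,\delta m)=\big(-\mathcal B(q,q'),\ m(\nabla g(q)-b)\big)+\sigma(\omega-\Pi\omega).
$$
Here $0\le\mathcal B\le C$, $|\nabla g(q)-b|^2\le2L_0\mathcal B(q,q')$, $0<m\le3\Lambda$ and $m'\ge1/\Lambda$. So (6.2) holds in this case too. $\square$

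For a drift $b_n$ with nonnegative components, let
$$Q_nv=\nu\Delta_hv-b_n\cdot Dv .$$
This is the generator of a Markov chain with jump rates $\nu/h^2+b_{n,e}/h$. The second lemma is the source of uniformity in $T$. Weighting by a transported density removes the drift from the energy estimate.

**Lemma 6.2.** *Let $\nu>0$. Let $\mu^n$ have mean one, with $(I-\tau Q_n^*)\mu^n=\mu^{n-1}$ and $1/\Lambda\le\mu^n\le\Lambda$.*

*(i) Suppose that $(I-\tau Q_n)p^{n-1}=p^n+\tau\eta^n$ up to additive constants. Let $V_n$ be the variance of $p^n$ under $\mu^n$. Then*
$$V_{n-1}+\frac{\tau\nu}{2\Lambda}|Dp^{n-1}|_2^2\le V_n+\frac{2\tau\Lambda^3}\nu|\eta^n|_2^2 .$$
*If $p^N=0$, then $\|Dp\|\le2\Lambda^2\nu^{-1}\|\eta\|$.*

*(ii) If $(I-\tau Q_n^*)y^n=y^{n-1}-\tau D^*\xi^n$ and $y^0=0$, then $\|y\|\le2\Lambda^2\nu^{-1}\|\xi\|$.*

*Proof.* (i) Fix $n$. Shift $p^n$ and $\eta^n$ by constants so that they have mean zero under $\mu^n$. Then shift $v=p^{n-1}$ so that the equation holds exactly. Pointwise we have $Q_n(v^2)\ge2vQ_nv+\nu|Dv|^2$. Therefore
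$$
(I-\tau Q_n)(v^2)\le2vp^n-v^2+2\tau v\eta^n-\tau\nu|Dv|^2\le(p^n)^2+2\tau v\eta^n-\tau\nu|Dv|^2 .
$$

Integrate against $\mu^n$. The left side becomes $(v^2,\mu^{n-1})\ge V_{n-1}$. The term $(v\eta^n,\mu^n)$ is a covariance, so it is at most $\Lambda|Dv|_2|\eta^n|_2$, with the original $\eta^n$. Young's inequality gives the first claim, and summation over $n$ gives the second.

(ii) Solve the equation in (i) exactly, with $\eta=y$ and $p^N=0$. Summation by parts gives $\|y\|^2=-\tau\sum_n(\xi^n,Dp^{n-1})$. Now apply (i). $\square$

**Lemma 6.3.** *In case (a), every solution of (2.1) satisfies (2.2), with $\Lambda$ depending only on $d$, $L_0$ and $\nu$.*

*Proof.* (I) *The density.* Consider any drifts with components in $[0,L_0]$, and let $\mu^n$ evolve from $m^0$ as in Lemma 6.2. The jump rates lie between $\nu/h^2$ and $\theta\nu/h^2$, where $\theta=1+hL_0/\nu$. For a grid point $x_0$,
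$$
\mu^n(x_0)=\sum_xm^0(x)\psi(x),\qquad \psi=(I-\tau Q_1)^{-1}\cdots(I-\tau Q_n)^{-1}\mathbf 1_{x_0}.
$$

We compare with extremal drifts, as in [20]. Let $\ell_j(x)\in\{0,\dots,M/2\}$ be the cyclic grid distance from $x$ to $x_0$ in coordinate $j$. Let $Q^+$ use the larger rate for jumps that decrease some $\ell_j$, and the smaller rate for the other jumps. Let $Q^-$ do the opposite.

Consider the cone of nonincreasing functions of $(\ell_1,\dots,\ell_d)$. It contains $\mathbf 1_{x_0}$, and $Q^-v\le Q_nv\le Q^+v$ for every $v$ in it. Under $Q^\pm$ the $\ell_j$ are independent birth-and-death chains. Such chains preserve order, as one sees by running two copies independently until they meet. So the resolvents
$$(I-\tau Q^\pm)^{-1}=\int_0^\infty e^{-s}e^{s\tau Q^\pm}\,ds$$
preserve the cone. Since all resolvents are positive, induction gives
$$\psi^-\le\psi\le\psi^+,\qquad \psi^\pm=(I-\tau Q^\pm)^{-n}\mathbf 1_{x_0}.$$

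The generator $Q^\pm$ satisfies detailed balance with the weights $\pi^\pm=\theta^{\mp(\ell_1+\dots+\ell_d)}$. Hence $\sum_x\pi^\pm\psi^\pm=1$. As $\theta^{dM/2}\le e^{dL_0/(2\nu)}$, we conclude that
$$1/\Lambda_1\le\mu^n\le\Lambda_1,\qquad\Lambda_1=L_0e^{dL_0/(2\nu)} .$$
This applies in particular to $m^n$, and so $|f_n(m^n)|_\infty\le C$.

(II) *The oscillation of $u$.* Write $g_n(Du^{n-1})=g_n(0)+b_n\cdot Du^{n-1}$, with $b_n=\int_0^1\nabla g_n(sDu^{n-1})\,ds$. Apply (I) and Lemma 6.2(i) with this drift and with $\eta^n=f_n(m^n)-g_n(0)$. The Poincaré inequality gives $(1+c\tau)V_{n-1}\le V_n+C\tau$. Hence $|\Pi_0u^n|_2\le C$ for all $n$.

Let $\Theta$ be the maximum of $|(Du^n)_e(x)|$ over $n,e,x$, and let $\mathcal O=\max_n\operatorname{osc}u^n$. For $0<\rho\le\frac14$, the grid cube of half-width $\rho$ about any point has volume at least $\rho^d$. Averaging $\Pi_0u^n$ over this cube gives
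$$\mathcal O\le2d\rho\,\Theta+C\rho^{-d/2}.$$

(III) *The gradient.* The function $u$ solves the backward discrete heat equation with a source bounded by $\gamma=C_1(1+\Theta)$, for a uniform $C_1$. We use a reflection argument, as in [3].

Extend $u$ periodically and fix an oriented edge. Let $s$ be the signed distance to the hyperplane that bisects it, and let $\bar x$ be the mirror image of $x$. For $R\in\{h/2,3h/2,\dots\}$ put
$$
v^n(x)=u^n(x)-u^n(\bar x)-\Big(\frac{\mathcal O}R+2L_0\Big)s-\frac\gamma\nu\Big(Rs-s^2+\frac{h^2}4\Big).
$$
Then $(v^{n-1}-v^n)/\tau-\nu\Delta_hv^{n-1}\le0$. Also $v^n\le0$ at $s=R$, and $v^N\le0$ for $0<s\le R$. The values of $v^n$ at mirror points with $s=\pm h/2$ are opposite.

The discrete maximum principle, applied backward in $n$, gives $v^n\le0$ for $0<s\le R$. Taking $s=h/2$ yields
$$\Theta\le\frac{\mathcal O}{2R}+L_0+\frac{R\gamma}{2\nu}.$$

Let $R_0=\nu/(2C_1)$. If $h\le R_0$, choose an admissible $R\in[R_0/3,R_0]$. If $h>R_0$, use $\Theta\le\mathcal O/h$. In both cases
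$$\Theta\le\frac{3\,\mathcal O}{2R_0}+L_0+\frac{1+\Theta}4.$$
Inserting (II) with a small uniform $\rho$ gives $\Theta\le C$. $\square$

*Proof of Theorem 3.2.* By Lemma 6.3, case (a) is contained in case (b). Assumption (A1) follows from (M2) and Lemma 6.1.

For (A2) and (A3), let $(y,p,\varphi)$ denote the difference of the two trajectories being compared, and let $w$ and $r$ be the differences of their outputs and defects. This difference has zero data, and $\varphi=\delta\mathcal N+r$. By (3.3),
$$\mathcal D:=(\delta\mathcal N,w)_\tau\le\|r\|\,\|w\| .$$
By (M2), $\mathcal D$ dominates the space-time sum of the nonnegative quantity $\delta P\cdot\delta\omega$.

(I) *Case (c).* Each edge occurs in $Du$ with both signs. So for $q=Du$ and $q'=Du'$ we have $(\delta(q^+),\delta q)=\frac12|\delta q|_2^2$. Lemma 6.1 and the strong monotonicity of $f_n$ give
$$(\delta\mathcal N,w)_\tau\ge c\|w\|^2\tag{6.3}$$
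for the difference of any two outputs. Thus (A2) and (A3) hold with $\Gamma=1/c$.

(II) *Assumption (A2) in case (b).* Test the first equation of (3.1) with $y^n$, using $(Ay,y)=\frac\nu2|Dy|_2^2$. This gives
$$|y^n|_2^2\le|y^{n-1}|_2^2+\tau\nu^{-1}|\varphi_2^n|_2^2 .$$
Bound $\varphi_2$ by (6.1) and apply the discrete Gronwall lemma on an interval of length at most $1$, with $\tau\le\tau_0$. The result is $\max_n|y^n|_2^2\le C(\mathcal D+\|r\|^2)$.

Testing the second equation with $p^{n-1}$ and using (A1) gives
$$
|p^{n-1}|_2^2+\tfrac{\tau\nu}2|Dp^{n-1}|_2^2\le|p^n|_2^2+C\tau\big(|p^{n-1}|_2^2+|y^n|_2^2+|r^n|_2^2\big).
$$
By Gronwall's lemma again, $\|Dp\|^2\le C(\|y\|^2+\|r\|^2)$. Altogether,
$$\|w\|^2\le C(\mathcal D+\|r\|^2)\le C\big(\|r\|\|w\|+\|r\|^2\big),\tag{6.4}$$
and hence $\|w\|\le C\|r\|$.

(III) *Assumption (A3) in case (b).* Now one trajectory is the solution $(m_*,u_*)$. Let $b_n=\nabla g_n(Du_*^{n-1})$, so that Lemma 6.2 applies with $\mu=m_*$. Let $Z=(Z_1,Z_2)$ be the vector on the left of (6.2). Then $\|Z\|^2\le C\mathcal D$. Equations (3.1) become
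$$
(I-\tau Q_n^*)y^n=y^{n-1}-\tau D^*(Z_2^n+r_2^n),
$$
$$
(I-\tau Q_n)p^{n-1}=p^n+\tau(Z_1^n+\delta f_n+r_1^n)+\text{const}.
$$
Lemma 6.2(ii) gives $\|y\|^2\le C(\mathcal D+\|r\|^2)$. Since $\|\delta f\|\le L_0\|y\|$, Lemma 6.2(i) gives the same bound for $\|Dp\|^2$. So (6.4) holds on the whole interval, with $C$ independent of $T$. $\square$

### 6.2. Parabolic Control with Constraints

Theorem 5.2 also covers the problem of [14] with convex control constraints and partial control and observation, discretized by the implicit Euler method. Here $D=I$, and $A$ is the discrete Dirichlet operator $-\Delta_h$, with smallest eigenvalue $\lambda_1>0$.

The component $\mathcal N_1$ is the gradient of the tracking cost. Up to a source term,
$$\mathcal N_2(p)=-B\,\Pi_{\rm ad}(-B^*p/\gamma),$$
where $B$ is the control operator, $\Pi_{\rm ad}$ projects onto the closed convex admissible set, and $\gamma$ is the regularization parameter.

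Thus $\mathcal N$ is the $L$-Lipschitz gradient of a convex function. In the notation of the last proof, this gives $\|\delta\mathcal N\|^2\le L\mathcal D\le L\|r\|\|w\|$. Testing (3.1) gives $\lambda_1\|w\|\le\|\delta\mathcal N\|+\|r\|$.

So (A2) holds on every interval, with
$$\Gamma=2/\lambda_1+L/\lambda_1^2 .$$
Theorem 3.1 with $K=1$ then supplies the solution required in (A3). The convergence rate depends only on $L$ and a lower bound for $\lambda_1$.

## 7. Conclusions

A linear coarse problem taken from heat control makes non-overlapping time domain decomposition globally convergent and scalable for monotone, Lipschitz and stable forward-and-backward systems. After a modification that leaves their solutions unchanged, the mean field games of cases (a)–(c) belong to this class, with constants independent of the mesh and the horizon. The one-level algorithms can be unstable for the same games.

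The constants have not been optimized, and in case (a) the bound $\Lambda$ grows exponentially in $1/\nu$. No numerical experiments are reported. In cases (b) and (c), the bounds (2.2) are a hypothesis. Terminal costs that depend on the density, non-separable Hamiltonians and the leapfrog discretization of [14] are not covered.
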